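# Two Constant Strategies Can Beat Every Stationary Strategy in Many-Player General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what function approximation can achieve in $\gamma$-discounted general-sum Markov Games (MGs). A modest goal is a stationary strategy, represented by a network of any size, that no player can improve by switching to a strategy from a small class fixed in advance. We prove that this goal can be out of reach. For every $\gamma\in(0,1)$, we build an MG with a constant but very large number of players, two actions, one initial state, an infinite compact state space and concentrability at most 4. In this MG, every measurable stationary strategy, even a correlated one, leaves some player a constant gain from always playing the same action. In finite MGs, avoiding such a gain is PPAD-hard, given the recent PCP theorem for PPAD.

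We then determine the cost of using an ensemble of stationary strategies instead. Fix $\gamma$ and a sufficiently large number of players, and allow arbitrary finite action sets. For small $\epsilon$ and $P\ge\epsilon^{-25}$, resisting $P$ deviations per player up to $\epsilon$ takes $\Theta(\log P/\epsilon^2)$ members in the worst case, however expressive the members are. Finally, such an ensemble can be learned from batch trajectories without any realizability assumption, at a cost exponential in the effective horizon.

## 1 Introduction

In a large Markov Game (MG), strategies cannot be stored state by state. Pérolat et al. (2017) proposed to give each player a network that maps states to action probabilities, and to train these networks from batch data by minimizing two Bellman residuals. They proved that small residuals yield a weak $\epsilon$-Nash equilibrium. Their bound leaves open whether networks with small residuals exist.

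One may hope to avoid this question by limiting the deviations as well. In practice, a strategy is evaluated by training a best response within some class $\Pi$, so it is natural to ask only that no member of $\Pi$ be a profitable deviation. The learner may use a much richer class than $\Pi$. This paper asks whether a single stationary strategy can always meet this requirement and, if not, how many are needed.

One stationary strategy suffices in MDPs and in zero-sum two-player MGs. It also suffices in finite MGs if computation is free (Shapley, 1953; Fink, 1964). Earlier negative results either restrict the learner or leave the deviator unrestricted. Bowling and Veloso (2004) show that equilibria may fail to exist when the players are confined to a convex class. Their game is finite, so enlarging the learner's class restores existence. Zhang et al. (2023) study batch learning against a class of deviations, with a guarantee relative to the best stationary strategy in a given class. Against unrestricted deviations, stationary equilibria are PPAD-hard to approximate with two players (Daskalakis et al., 2023; Jin et al., 2023), and they may not exist on a continuum of states (Levy, 2013; Levy and McLennan, 2015). Hardness results for sparse mixtures of Markov strategies also let the deviation depend on the mixture in an arbitrary way (Foster et al., 2023; Yorulmaz et al., 2026). To our knowledge, no lower bound was known for an unrestricted stationary learner facing a few deviations fixed in advance.

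The main contribution of this paper is such a lower bound, for the class made of "always play $+$" and "always play $-$". We show that the total gain of these two deviations can dominate the squared error of an arbitrary Lipschitz system of local equations. A system with no approximate solution gives nonexistence, and a hard system gives PPAD-hardness. Our second contribution concerns ensembles, in which a stationary strategy is drawn once before play starts, as in population-based training (Lanctot et al., 2017). We determine their worst-case size up to a constant factor when the class is not too small. The lower bounds use simultaneous moves, stochastic transitions and a very large constant number of players.

We first recall MGs and define the gap against a class of deviations. We then state the results for one strategy, for ensembles and for the batch scenario. Finally, we describe the hard games. Proofs are given in the appendices.

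## 2 Background

An $N$-player MG has a standard Borel state space $S$, finite action sets, measurable rewards $r^i(s,\mathbf a)\in[-1,1]$, a transition kernel $p(\cdot|s,\mathbf a)$ and a discount factor $\gamma\in(0,1)$. Play starts from a state $s_0$. We write $H=1/(1-\gamma)$.

A *stationary strategy* $\boldsymbol\pi$ is a measurable map from states to distributions over joint actions. We allow these distributions to be correlated, which only strengthens the lower bounds. Let $\sigma$ be a stationary strategy of player $i$. Under $(\sigma,\boldsymbol\pi^{-i})$, a joint action is drawn from $\boldsymbol\pi$ at each step and its $i$-th coordinate is replaced by a draw from $\sigma$.

**Values:** The value of player $i$ is
$$v^i_{\boldsymbol\pi}(s)=E\Big[\sum_{t\ge0}\gamma^tr^i(s_t,\mathbf a_t)\Big],$$
where play starts from $s$. The function $Q^i_{\boldsymbol\pi}(s,\mathbf a)$ is the same expectation when the first joint action is $\mathbf a$. The performance difference identity (Kakade and Langford, 2002) states that, for any stationary $\boldsymbol\pi'$,
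$$v^i_{\boldsymbol\pi'}(s)-v^i_{\boldsymbol\pi}(s)=E_{\boldsymbol\pi'}\Big[\sum_{t\ge0}\gamma^t\big(Q^i_{\boldsymbol\pi}(s_t,\mathbf a_t)-v^i_{\boldsymbol\pi}(s_t)\big)\Big].\tag{1}$$

**Concentrability:** Given a distribution $\nu$ over states, the coefficient $C_\infty$ is the supremum, over stationary strategies, of the $L_\infty(\nu)$-norm of the density of $(1-\gamma)\sum_t\gamma^t\Pr(s_t\in\cdot)$ with respect to $\nu$.

## 3 Weak Nash Equilibrium, Ensembles and the $\Pi$-Gap

A weak $\epsilon$-Nash equilibrium bounds the gain of a best response in an $L_p$-norm over players and initial states (Pérolat et al., 2017). We relax this notion twice. The learner may mix several stationary strategies, and the deviator must choose from a given class.

**Definition 1.** An *ensemble* $\mathcal E$ is a finitely supported distribution over stationary strategies, called its members. It is a *joint $K$-ensemble* if it has at most $K$ members. It is an *independent $K$-ensemble* if each player independently draws one of at most $K$ stationary strategies of their own. The term *$K$-ensemble* covers both kinds.

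**Definition 2.** Let $\Pi^i$ be a nonempty finite class of stationary strategies of player $i$. The *$\Pi$-gap* of $\mathcal E$ is
$$\mathrm{Gap}_\Pi(\mathcal E)=\frac1N\sum_{i=1}^N\max\Big\{0,\ \max_{\sigma\in\Pi^i}E_{\boldsymbol\pi\sim\mathcal E}\big[v^i_{\sigma,\boldsymbol\pi^{-i}}(s_0)-v^i_{\boldsymbol\pi}(s_0)\big]\Big\}.$$

A single stationary strategy is an ensemble with one member. Its $\Pi$-gap is at most its weak Nash error from $s_0$, for uniform weights on the players and any $p\ge1$. Our lower bounds therefore apply to all these criteria. Our upper bounds hold even for the maximum over players.

## 4 Stationary Strategies against Constant Deviations

When the actions are $+$ and $-$, let $\Pi_{\rm const}$ give each player the two constant strategies.

**Theorem 1.** *For every $\gamma\in(0,1)$, there are $N$, $\epsilon>0$ and an $N$-player MG with two actions per player and a compact metric state space, such that every stationary strategy satisfies*
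$$\mathrm{Gap}_{\Pi_{\rm const}}(\boldsymbol\pi)\ge\epsilon.$$
*Moreover, $C_\infty\le4$ for a suitable $\nu$.*

*Proof.* See Appendix C. ∎

The theorem covers all measurable strategies, so it holds for every architecture and every amount of data. It also puts a floor under the loss of Pérolat et al. (2017). Their bound is stated for finite $S$, but its proof applies unchanged here. For $p=2$, it shows that their weighted sum of squared Bellman residuals is at least $(1-\gamma)^2\epsilon^2/8$, for all stationary strategies and all bounded value functions.

In contrast, one private coin flip per player gives gap zero. It suffices to take a mixed Nash equilibrium of the finite game in which each player picks a constant strategy. In an MDP, a mixture of strategies can be replaced by a memoryless one with the same value (Derman and Strauch, 1966). Theorem 1 shows that a mixed equilibrium of a general-sum MG cannot always be distilled into one stationary strategy, even approximately.

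In finite MGs a stationary equilibrium exists, and the obstacle becomes computational. The next result uses the PCP theorem for PPAD, conjectured by Babichenko et al. (2016) and proved in a recent preprint (OpenAI, 2026). We state it in Appendix B. Only Theorems 2 and 4 depend on it.

**Theorem 2.** *For every rational $\gamma\in(0,1)$, there are $N$ and $\epsilon>0$ such that the following problem is PPAD-hard. Given a finite $N$-player MG with two actions per player, find a stationary strategy with $\mathrm{Gap}_{\Pi_{\rm const}}(\boldsymbol\pi)<\epsilon$.*

*Proof.* See Appendix C. ∎

## 5 The Size of an Ensemble

A learner can always return to the class $\Pi$ and mix its members. The next theorem shows that, in the worst case, arbitrary stationary members improve on this by at most a constant factor.

**Theorem 3.**

*(a) In every $N$-player MG with $|\Pi^i|\le P$ for all $i$, and for every $K\ge1$, there is a $K$-ensemble of each kind, built from strategies in $\Pi$, with*
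$$\mathrm{Gap}_\Pi(\mathcal E)\le H\sqrt{8N\ln(2NP)/K}.$$

*(b) For every $\gamma\in(0,1)$, there are $N$ and $c,C>0$ with the following property. For all integers $K\ge1$ and $P\ge CK^{10}$, there is an $N$-player MG, with classes of at most $P$ deterministic stationary strategies, in which every $K$-ensemble satisfies*
$$\mathrm{Gap}_\Pi(\mathcal E)\ge c\min\Big\{1,\sqrt{\log_2P/K}\Big\}.$$
*This MG has an infinite state space. The players have at most $P$ actions at $s_0$ and two actions elsewhere.*

*Proof.* See Appendix D. ∎

Part (a) is the classical sampling argument (Althöfer, 1994; Lipton et al., 2003; Babichenko et al., 2014). The new statement is (b). The same rate is known to be necessary for mixtures of *pure* strategies in matrix games (Klein and Young, 2015). There, however, one randomized member has gap zero. In (b), the members may randomize and may be arbitrarily complex.

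Fix $\gamma$ and the $N$ of part (b). For small $\epsilon$ and $P\ge\epsilon^{-25}$, the choice $K=\lfloor c^2\log_2P/(4\epsilon^2)\rfloor$ satisfies $P\ge CK^{10}$. The worst-case number of members needed for gap $\epsilon$ is therefore
$$\Theta\big(\log P/\epsilon^2\big).$$
Some relation between $P$ and $K$ is necessary, since an independent $P$-ensemble achieves gap zero.

The same rate is also a computational threshold.

**Theorem 4.** *For every rational $\gamma\in(0,1)$, there are $N$ and $c,C>0$ such that finding a $K$-ensemble with gap less than $c\min\{1,\sqrt{\log_2P/K}\}$ is PPAD-hard in finite $N$-player MGs with classes of size at most $P$. The reduction accepts any $K\ge1$ and $P\ge CK^{10}$, given in unary. For fixed $N$, a joint $K$-ensemble meeting the bound of Theorem 3(a) in expectation can be sampled in polynomial time.*

*Proof.* See Appendix D. ∎

## 6 The Batch Scenario

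The ensemble of Theorem 3(a) can be learned with no value-function class and no realizability assumption. Suppose that the batch contains $D$ independent trajectories of length $T$, started from $s_0$, with uniformly random joint actions. Let $A$ bound the number of joint actions in a state.

**Proposition 1.** *Let $|\Pi^i|\le P$, $0<\epsilon\le1$, $0<\eta<1$ and $H\gamma^T\le\epsilon$. There is an absolute constant $C_0$ such that, if*
$$D\ge C_0H^2A^T\epsilon^{-2}\ln(2P^N/\eta),$$
*one can compute from the batch a $K$-ensemble of either kind whose gap is at most $4\epsilon+H\sqrt{8N\ln(2NP)/K}$ with probability at least $1-\eta$.*

*Proof.* We reuse the trajectories as in Kearns et al. (1999). For each profile in $\Pi^1\times\dots\times\Pi^N$ and each player, estimate the $T$-step return by importance sampling. The weights have mean 1 and are at most $A^T$. Each weighted return is thus bounded by $HA^T$ in absolute value and has second moment at most $H^2A^T$.

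By Bernstein's inequality and a union bound (we may assume $P\ge2$), all estimates are within $2\epsilon$ of the true values with probability at least $1-\eta$. Clip them to $[-H,H]$. The proof of Theorem 3(a) applies to the resulting finite game, and each gain is estimated within $4\epsilon$. ∎

The batch size does not depend on the state space. Theorem 1 shows that no amount of data gives the same guarantee with one stationary strategy.

## 7 Architecture of the Hard Games

All the lower bounds come from one construction, which turns a system of equations into an MG. Encoding gates by states is standard (Daskalakis et al., 2023). The new difficulty is that the deviator cannot look for a violated gate. The actions of the other players must lead the deviator to it.

**Gate systems:** Let $L,\Lambda\ge1$. An *$(L,\Lambda)$-system* consists of:

- a standard Borel probability space $(\Omega,m)$ of gates;
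- measurable input maps $T_1,\dots,T_4:\Omega\to\Omega$ with $m(T_\ell^{-1}E)\le\Lambda m(E)$ for all measurable $E$;
- $L$-Lipschitz functions $F_\omega:[0,1]\to[0,1]$, jointly measurable in $\omega$ and their argument.

For a measurable $u:\Omega\to[0,1]$, set
$$\bar u(\omega)=\frac14\sum_{\ell=1}^4u(T_\ell\omega),\qquad \mathrm{Res}(u)=\Big(\int\big(u(\omega)-F_\omega(\bar u(\omega))\big)^2\,m(d\omega)\Big)^{1/2}.$$

**Layers:** We first replace $\Omega$ by $\Omega\times\mathbb Z_4$, with the uniform measure on the second factor. The gate $(\omega,0)$ has inputs $(T_\ell\omega,3)$ and function $F_\omega$. For $k=1,2,3$, the gate $(\omega,k)$ has four inputs equal to $(\omega,k-1)$ and the identity function. This is again an $(L,\Lambda)$-system. We keep the notation $(\Omega,m,T,F)$ for it and call its layers $\Omega_0,\dots,\Omega_3$, with indices modulo 4.

By disintegration, there is a kernel $R$ from each layer $\Omega_k$ to $\Omega_{k+1}$, with $R(\omega,\Omega)\le\Lambda$, such that
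$$\iint\varphi(\omega,\omega')\,R(\omega,d\omega')\,m(d\omega)=\frac14\sum_\ell\int\varphi(T_\ell\omega',\omega')\,m(d\omega')\tag{2}$$
for all bounded measurable $\varphi$. It leads from a gate to the gates that read it.

**Players and states:** Let $1/\theta$ be a large integer and $n=\theta^{-3}$. The *gate game* has four teams of $n$ players, so $N_0=4n$ players in total. Each has the actions $+$ and $-$. The states are the gates, two entry states $s_+$ and $s_-$, and an absorbing state $\bot$. Only gates carry rewards.

The *sign* of layer $k$ is $(-1)^k$. From $s_\tau$, play moves to a gate drawn from $m$ conditioned on the layers of sign $\tau$.

**Rewards and transitions:** At a gate $\omega\in\Omega_k$, only team $k$ has any influence. Let $x$ be the fraction of this team whose action is opposite to the sign of the layer. Set
$$z=x/\theta^2,\qquad G_\omega(x)=F_\omega(\min\{z,1\}),\qquad\psi(x)=\min\{z,2\},\qquad\Psi(x)=\int_0^x\psi .$$
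Members of team $k+1$ receive $G_\omega(x)$, members of team $k$ receive $-\theta^3\Psi(x)$, and the others receive 0. The transition to other gates is given by
$$\gamma\,p(\cdot|\omega,x)=\theta^2G_\omega(x)\,R(\omega,\cdot)+\theta^3x\cdot\frac14\sum_\ell\delta_{T_\ell\omega}.\tag{3}$$
The remaining probability goes to $\bot$. We take $\theta$ small enough that $\Lambda\theta^2+\theta^3\le\min\{\gamma,1/2\}$.

**Gain of the constant deviations:** Write $(\tau,\boldsymbol\pi^{-j})$ for the strategy in which player $j$ always plays $\tau$, and define
$$\Phi(\boldsymbol\pi)=\sum_{j=1}^{N_0}\sum_{\tau=\pm}\big[v^j_{\tau,\boldsymbol\pi^{-j}}(s_\tau)-v^j_{\boldsymbol\pi}(s_\tau)\big].$$

Let $u(\omega)$ be the mean of $G_\omega(x)$ under $\boldsymbol\pi$. The second term of (3) makes the marginal incentive to raise $x$ proportional to $\bar u-\psi(x)$. The first term makes the deviators who raise $x$ arrive with density about $\theta^2\bar u$, while those who lower it arrive with density about 1. Their net effect on $x$ is proportional to $\bar u-z$. The product of these two factors is essentially a square, which leads to the key lemma.

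**Lemma 1.** *Given $\gamma,L,\Lambda$ and $\delta>0$, there are rational $\theta,\kappa\in(0,1)$ such that the following holds in the gate game of every $(L,\Lambda)$-system.*

*(a) Under any stationary strategy, all values lie in $[-2,2]$. From either entry state, the measure $\sum_t\gamma^t\Pr(s_t\in\cdot)$ on the gates is at most $4m$.*

*(b) Let $u_{\boldsymbol\pi}$ be the restriction of $u$ to layer 3, viewed as an assignment for the original system. If $\mathrm{Res}(u_{\boldsymbol\pi})\ge\delta$, then $\Phi(\boldsymbol\pi)\ge\kappa$.*

*Proof.* See Appendix A. ∎

It remains to choose the system (Appendix B) and to merge the two entry states into one initial state (Appendices C and D).

## 8 Conclusion

We showed that limiting the deviations does not rescue stationary function approximation in general-sum MGs with many players. Two constant strategies can defeat every stationary strategy, and resisting them in finite MGs is PPAD-hard given the PCP theorem for PPAD. Ensembles remove the obstacle. In the range covered by Theorem 3, their worst-case size is $\Theta(\log P/\epsilon^2)$, regardless of the capacity of each member.

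These are worst-case results, and their constants are far from any practical scale. They do not apply to strategies with a clock, for which backward induction gives approximate equilibria. We do not know whether Theorem 1 holds with two players, or for the deterministic turn-based MGs on which Bellman residual minimization was first tested.

## References

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58.

Althöfer, I. (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199.

Babichenko, Y., Barman, S., and Peretz, R. (2014). Simple approximate equilibria in large games. In *Proc. of EC*.

Babichenko, Y., Papadimitriou, C., and Rubinstein, A. (2016). Can almost everybody be almost happy? In *Proc. of ITCS*.

Bowling, M. and Veloso, M. (2004). Existence of multiagent equilibria with limited agents. *Journal of Artificial Intelligence Research*, 22.

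Charikar, M., Chen, K., and Farach-Colton, M. (2002). Finding frequent items in data streams. In *Proc. of ICALP*.

Daskalakis, C., Golowich, N., and Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. In *Proc. of COLT*.

Derman, C. and Strauch, R. (1966). A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37.

Fink, A. M. (1964). Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University*, 28.

Foster, D., Golowich, N., and Kakade, S. (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. In *Proc. of ICML*.

Gamarnik, D. and Sudan, M. (2017). Limits of local algorithms over sparse random graphs. *Annals of Probability*, 45.

Jin, Y., Muthukumar, V., and Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. In *Proc. of ITCS*.

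Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proc. of ICML*.

Kearns, M., Mansour, Y., and Ng, A. (1999). Approximate planning in large POMDPs via reusable trajectories. In *Proc. of NIPS*.

Klein, P. and Young, N. (2015). On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44.

Lanctot, M., et al. (2017). A unified game-theoretic approach to multiagent reinforcement learning. In *Proc. of NIPS*.

Levy, Y. (2013). Discounted stochastic games with no stationary Nash equilibrium: two examples. *Econometrica*, 81.

Levy, Y. and McLennan, A. (2015). Corrigendum to "Discounted stochastic games with no stationary Nash equilibrium: two examples". *Econometrica*, 83.

Lipton, R., Markakis, E., and Mehta, A. (2003). Playing large games using simple strategies. In *Proc. of EC*.

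OpenAI (2026). The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math.

Pérolat, J., Strub, F., Piot, B., and Pietquin, O. (2017). Learning Nash equilibrium for general-sum Markov games from batch data. In *Proc. of AISTATS*.

Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*, 39.

Simon, R. S. and Tomkowicz, G. (2018). A Bayesian game without $\epsilon$-equilibria. *Israel Journal of Mathematics*, 227.

Yorulmaz, A. E., Aydin, U., and Başar, T. (2026). Independent reinforcement learning in discounted Markov games. arXiv:2609.00504.

Zhang, Y., Bai, Y., and Jiang, N. (2023). Offline learning in Markov games with general function approximation. In *Proc. of ICML*.

## A Proof of Lemma 1

The constants in $O(\cdot)$ depend only on $L$ and $\Lambda$. Fix a stationary $\boldsymbol\pi$ and a team $k$.

**Values:** Rewards lie in $[-1,1]$ and the kernel (3) has mass at most $1/2$. Hence all values lie in $[-2,2]$.

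Let $V$ be the common value of the members of team $k$, and let $M_j$ be the supremum of $|V|$ on $\Omega_{k+j}$. The team receives $G_\omega(x)$ on $\Omega_{k-1}$, a reward $O(\theta^3)$ on $\Omega_k$, and nothing on the other two layers. The kernel (3) has mass $O(\theta^2)$. The Bellman equation therefore gives
$$V=u+O(\theta^2)\ \text{ on }\Omega_{k-1},\qquad M_0=O(\theta^2),\qquad M_2=O(\theta^2),$$
and then
$$M_1\le\Lambda\theta^2M_2+\theta^3M_0=O(\theta^4).$$

For $\omega\in\Omega_k$, the $Q$-function of the team is
$$Q(\omega,x)=-\theta^3\Psi(x)+\theta^3x\cdot\frac14\sum_\ell V(T_\ell\omega)+\theta^2G_\omega(x)\int V(\omega')\,R(\omega,d\omega').$$
The average in the second term is $\bar u(\omega)+O(\theta^2)$. In the third term, $\theta^2G_\omega$ is $L$-Lipschitz and the integral is at most $\Lambda M_1=O(\theta^4)$ in absolute value. The function $\psi$ varies by at most $\theta$ on an interval of length $1/n=\theta^3$. Thus, for $|x'-x|=1/n$,
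$$Q(\omega,x')-Q(\omega,x)=\theta^3(x'-x)\big(e+O(\theta)\big),\qquad e:=\bar u(\omega)-\psi(x)\in[-2,1].\tag{4}$$

**Occupancies:** Start from $s_\tau$ under any stationary strategy $\boldsymbol\pi'$, and let $u'$ be its mean output. Let $I_\tau$ be the indicator of the layers of sign $\tau$. The discounted occupancy of the gates is $2\gamma\rho\,m$, where $\rho=\sum_{t\ge0}\mathcal K^tI_\tau$ and $\mathcal K$ is the action of (3) on densities. By (2),
$$(\mathcal Kf)(\omega)=\frac{\theta^2}4\sum_\ell u'(T_\ell\omega)f(T_\ell\omega)+\text{a term bounded by }\Lambda\theta^3\|f\|_\infty .$$
So $\|\mathcal K\|_{\infty}\le\theta^2+\Lambda\theta^3\le1/2$. This gives $\rho\le2$, which completes (a). It also gives $\rho=I_\tau+O(\theta^2)$ almost everywhere.

Now take $\boldsymbol\pi'=(\tau,\boldsymbol\pi^{-j})$ with $j$ in team $k$, and write $\rho_j^\tau$ for the density. Player $j$ has no influence on $\Omega_{k-1}$, so $u'=u$ there. Substituting the estimate for $\rho$ into $\rho=I_\tau+\mathcal K\rho$, we obtain almost everywhere on $\Omega_k$
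$$\rho_j^\tau=\begin{cases}1+O(\theta^2)&\text{if }\tau=(-1)^k,\\ \theta^2\bar u+O(\theta^3)&\text{if }\tau=-(-1)^k.\end{cases}\tag{5}$$

**Gains:** Let $x_j^\tau$ be the value of $x$ after the action of $j$ is replaced by $\tau$. By (1), the contribution of team $k$ to $\Phi$ is
$$2\gamma\int_{\Omega_k}E_{\mathbf a\sim\boldsymbol\pi(\omega)}\Big[\sum_{j,\tau}\rho_j^\tau(\omega)\big(Q(\omega,x_j^\tau)-Q(\omega,x)\big)\Big]m(d\omega).$$

Fix $\omega$ and $\mathbf a$. For $\tau=(-1)^k$, exactly $nx$ players lower $x$ by $1/n$. For the opposite $\tau$, exactly $n(1-x)$ players raise it by $1/n$. By (4) and (5), the inner sum equals
$$\theta^3\Big[-x\big(e+O(\theta)\big)+(1-x)\,\theta^2\big(\bar u\,e+O(\theta)\big)\Big].$$
Since $x=\theta^2z$, this is at least $\theta^5B$, where
$$B=(\bar u-z)\big(\bar u-\min\{z,2\}\big)-C_1\theta(1+z)$$
and $C_1$ depends only on $L$ and $\Lambda$. Take $C_1\theta\le1/6$ and write $\hat z=\min\{z,1\}$.

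- If $z\le2$, then $B\ge(\bar u-\hat z)^2-3C_1\theta$.
- If $z>2$, the product is at least $z-1\ge(1+z)/3$, so $B\ge(1+z)/6\ge1/2$.

In both cases, $B\ge\frac12(\bar u-\hat z)^2-3C_1\theta$.

We also have $|u-F_\omega(\bar u)|\le L\,E|\hat z-\bar u|$. Summing over the four teams and applying Jensen's inequality gives
$$\Phi(\boldsymbol\pi)\ge\gamma\theta^5\Big(\frac{\mathrm{Res}(u)^2}{L^2}-6C_1\theta\Big),$$
where $\mathrm{Res}(u)$ is the residual in the layered system.

Finally, the error of $u_{\boldsymbol\pi}$ at an original gate is the sum of the errors of $u$ at its four copies. Hence $\mathrm{Res}(u_{\boldsymbol\pi})\le4\,\mathrm{Res}(u)$. Choose $\theta$ so that also $6C_1\theta\le\delta^2/(32L^2)$. Then (b) holds for any rational $\kappa\in(0,1)$ with $\kappa\le\gamma\theta^5\delta^2/(32L^2)$. ∎

## B Two Gate Systems

The first system is a continuous variant of the parity rule that Simon and Tomkowicz (2018) used to construct a Bayesian game without approximate equilibria. The interpolation in the proof follows Gamarnik and Sudan (2017).

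**Lemma 2.** *There is a $(2\pi,1)$-system on a Cantor set with $\mathrm{Res}(u)\ge1/30$ for every measurable $u$.*

*Proof.* A gate $\omega$ assigns a label $\omega_w\in\{0,1,2,3\}$ to each finite word $w$ over $\{1,2,3,4\}$. Under $m$, the labels are independent and uniform. Put
$$(T_\ell\omega)_w=\omega_{\ell w},\qquad F_\omega(y)=\tfrac12\big(1+\cos(4\pi y+\pi\omega_\emptyset/2)\big).$$
The variables $\omega_\emptyset,T_1\omega,\dots,T_4\omega$ are independent, and each $T_\ell$ preserves $m$.

Let $f(\omega)=F_\omega(\bar u(\omega))$ and suppose that $\|u-f\|_2<1/30$. Obtain $\omega^t$ from $\omega$ by resampling each label independently with probability $t$. For a function $g$, set $S_g(t)=\|g(\omega)-g(\omega^t)\|_2$. Then $|S_g-S_{g'}|\le2\|g-g'\|_2$. When $g$ depends on finitely many labels, $S_g^2$ is a polynomial in $t$. Such functions are dense in $L_2$, so $S_u$ is continuous.

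Averaging over $\omega_\emptyset$ shows that $f$ has variance $1/8$, so $S_f(1)=1/2$. Hence $S_u(1)>1/2-1/15$, while $S_u(0)=0$. Choose $t$ with $S_u(t)^2=1/20$.

The differences $\Delta_\ell=u(T_\ell\omega)-u(T_\ell\omega^t)$ are independent, identically distributed and symmetric. They lie in $[-1,1]$ and have second moment $1/20$. On $[-1,1]$ we have $2y^2\le1-\cos\pi y\le\pi^2y^2/2$. Therefore $a:=E\cos\pi\Delta_1$ lies in $[0,0.9]$.

If the root label is resampled, the mean of $(f(\omega)-f(\omega^t))^2$ is $1/4$. Otherwise, averaging over this label shows that the mean is
$$\tfrac14\Big(1-E\cos\Big(\pi\sum_\ell\Delta_\ell\Big)\Big)=\tfrac14(1-a^4).$$
Thus
$$S_f(t)-S_u(t)\ge\tfrac12\sqrt{1-0.9^4}-\sqrt{1/20}>0.069>1/15,$$
which contradicts $\|u-f\|_2<1/30$. ∎

The second system encodes a *generalized circuit*. Such a circuit has finitely many nodes with values in $[0,1]$, and each node is the output of at most one gate. Cycles and unbounded fan-out are allowed. A gate with input values $a,b$ and output value $o$ is *$\epsilon_0$-satisfied* under the following conditions.

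- *Constant, Scale, Copy, Add, Subtract:* $o$ is within $\epsilon_0$ of $\alpha$, $\alpha a$, $a$, $\min\{a+b,1\}$ and $\max\{a-b,0\}$ respectively. Here $\alpha\in[0,1]$ is a rational parameter.
- *Less:* $o\ge1-\epsilon_0$ if $a<b-\epsilon_0$, and $o\le\epsilon_0$ if $a>b+\epsilon_0$.
- *Or, And, Not:* read values at least $1-\epsilon_0$ as true and values at most $\epsilon_0$ as false. Whenever the inputs so read determine the Boolean output, $o$ must have that truth value.

**PCP theorem for PPAD** (OpenAI, 2026). *There are rational constants $\epsilon_0\in(0,1/10)$ and $\delta_0\in(0,1)$ such that it is PPAD-hard to find a rational assignment that $\epsilon_0$-satisfies all but a fraction $\delta_0$ of the gates of a generalized circuit.*

**Lemma 3.** *From a generalized circuit, one can construct in polynomial time a finite $(2/\epsilon_0,8)$-system with rational data and piecewise linear functions. Any $u$ with $\mathrm{Res}(u)<\epsilon_0\sqrt{\delta_0}/6$ restricts to an assignment that $\epsilon_0$-satisfies all but a fraction $\delta_0$ of the gates.*

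*Proof.* Let the circuit have $g$ gates, and discard the nodes that touch none of them. The set $\Omega$ consists of the remaining nodes and one private node $b'$ for each Subtract or Less gate. The node $b'$ has inputs $(b,b,b,b)$ and function $1-y$. Thus $|\Omega|\le4g$.

Write $[y]$ for $y$ clipped to $[0,1]$. The output node of each gate is defined as follows.

| Gate | Inputs | $F(y)$ |
|---|---|---|
| Constant | the node itself, four times | $\alpha$ |
| Scale, Copy, Not | $(a,a,a,a)$ | $\alpha y$, $\ y$, $\ [2-3y]$ |
| Add, Or, And | $(a,a,b,b)$ | $[2y]$, $\ [4y-\frac12]$, $\ [4y-\frac52]$ |
| Subtract, Less | $(a,a,b',b')$ | $[2y-1]$, $\ [\frac12+(1-2y)/\epsilon_0]$ |

A node that is not an output is treated as the constant 0. By inspection, a gate is $\epsilon_0$-satisfied whenever the errors at its output and at its private node are at most $\epsilon_0/2$.

Let $m_0$ be uniform on $\Omega$, and let $\mathcal P$ be the Markov kernel that moves to one of the four inputs uniformly. Define $m$ as the solution of $m=\frac12m_0+\frac12m\mathcal P$. Then $m\ge m_0/2$, and the image of $m$ under each $T_\ell$ is at most $4m\mathcal P\le8m$.

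If more than $\delta_0g$ gates fail, then more than $\delta_0g$ distinct nodes have error above $\epsilon_0/2$. In that case
$$\mathrm{Res}(u)^2\ge\frac{\epsilon_0^2}4\cdot\frac{\delta_0g}{8g}>\frac{\epsilon_0^2\delta_0}{36}.\qquad∎$$

For this system and rational $\gamma$, the gate game has polynomial size. The assignment $u_{\boldsymbol\pi}$ is computable in polynomial time from a rational $\boldsymbol\pi$.

## C Proof of Theorems 1 and 2

Suppose that the $N_0$ players hold bits $a^1,\dots,a^{N_0}\in\{\pm1\}$ with joint law $q$. Play enters the gate game at $s_\tau$ if all the bits equal $\tau$, and goes to $\bot$ otherwise. For a nonempty set $J$ of players, write $\hat q(J)=E\prod_{j\in J}a^j$.

**Lemma 4.** *Let player $j$ replace their bit by an independent uniform $\tau$ and then always play $\tau$, while the others follow $\boldsymbol\pi$. The expected gains, measured from the entry state and summed over $j$, are at least*
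$$2^{-N_0}\Phi(\boldsymbol\pi)-6N_0\zeta,$$
*where $\zeta$ is the total variation distance between $q$ and the uniform law. Moreover,*
$$\zeta\le\min\Big\{1,\ \tfrac12\Big(\sum_{J\ne\emptyset}\hat q(J)^2\Big)^{1/2}\Big\}.$$

*Proof.* The gain of player $j$ is
$$\sum_{\tau}\Big[\tfrac12\,q(a^i=\tau\ \forall i\ne j)\,v^j_{\tau,\boldsymbol\pi^{-j}}(s_\tau)-q(a^i=\tau\ \forall i)\,v^j_{\boldsymbol\pi}(s_\tau)\Big].$$
For uniform $q$, these gains sum to $2^{-N_0}\Phi(\boldsymbol\pi)$. For general $q$, each probability changes by at most $\zeta$. Values lie in $[-2,2]$, so each gain changes by at most $2\zeta+4\zeta$. The bound on $\zeta$ follows from the Cauchy–Schwarz inequality and Parseval's identity. ∎

We now add an initial state $s_0$, where the actions of the $N_0$ players serve as their bits. For each nonempty $J$ we also add one player, an *auditor*, who acts only at $s_0$. This auditor chooses $b_J\in\{\pm1\}$ and receives $2^{-N_0}b_J\prod_{j\in J}a^j$, which is paid by player $\min J$. All rewards of the gate game are multiplied by $\lambda=2^{-N_0}/(3N_0)$. The resulting MG has $N=N_0+2^{N_0}-1$ players, and its rewards lie in $[-1,1]$.

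Fix $\boldsymbol\pi$ and let $q$ be the law of the bits. We bound the sum of the players' gaps from below by giving each auditor the better constant deviation, and each team player the average of the two.

The payments at $s_0$ under $\boldsymbol\pi$ sum to zero. A deviating auditor receives $2^{-N_0}|\hat q(J)|$. A team player who deviates to a uniform $\tau$ pays zero on average. Lemma 4, with $\zeta\le\frac12\sum_J|\hat q(J)|$, then gives
$$
\begin{aligned}
N\,\mathrm{Gap}_{\Pi_{\rm const}}(\boldsymbol\pi)&\ge2^{-N_0}\sum_J|\hat q(J)|+\gamma\lambda\Big(2^{-N_0}\Phi(\boldsymbol\pi)-3N_0\sum_J|\hat q(J)|\Big)\\
&\ge\gamma\lambda2^{-N_0}\Phi(\boldsymbol\pi).
\end{aligned}
$$
Set $\epsilon=\gamma\lambda2^{-N_0}\kappa/N$. By Lemma 1, a strategy with gap less than $\epsilon$ satisfies $\mathrm{Res}(u_{\boldsymbol\pi})<\delta$.

For Theorem 1, take the system of Lemma 2 and $\delta=1/30$. No such strategy can then exist. To bound the concentrability, take
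$$\nu=\tfrac14\Big(\delta_{s_0}+\tfrac12(\delta_{s_+}+\delta_{s_-})+\delta_\bot+m\Big).$$
The normalized occupancy of each entry state is at most $\gamma(1-\gamma)\le1/4$. By Lemma 1(a), that of the gates is at most $4\gamma(1-\gamma)m\le m$. Hence $C_\infty\le4$.

For Theorem 2, take the system of Lemma 3 and $\delta=\epsilon_0\sqrt{\delta_0}/6$. A strategy with gap less than $\epsilon$ yields a solution of the circuit in polynomial time. The constants $N$ and $\epsilon$ do not depend on the circuit. ∎

## D Proof of Theorems 3 and 4

**Upper bound:** Consider the finite game in which player $i$ picks a strategy in $\Pi^i$ and receives the value at $s_0$. Draw $K$ independent profiles from a mixed Nash equilibrium of this game. The joint ensemble is uniform on these profiles. In the independent ensemble, each player is uniform on their own $K$ draws.

In both cases, the gain of a given deviation has nonpositive mean. It is a function of $NK$ independent draws, each of which affects it by at most $4H/K$. By the bounded differences inequality, it is sub-Gaussian with variance proxy $4NH^2/K$. The expected maximum of 0 and the at most $NP$ gains is therefore at most $H\sqrt{8N\ln(2NP)/K}$. This proves Theorem 3(a).

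For joint ensembles, the same argument applies to $K$ draws from a coarse correlated equilibrium. For fixed $N$, linear programming finds one in polynomial time. This proves the last sentence of Theorem 4.

**A family of tests:** The lower bound needs a small family of tests that detects atoms. We use the hashing schemes of Alon et al. (1999) and Charikar et al. (2002). Let $M\ge2$ be a power of two, and let $Z$ be the field with $M$ elements, viewed also as a vector space over $\mathbb F_2$.

**Lemma 5.** *Let $d\le M$ be a power of two. There is an explicit family $\mathcal B$ of at most $2^dM^5$ functions $Z\to\{\pm1\}$ such that, for all $w\in\mathbb R^Z$ and $U\subseteq Z$,*
$$\max_{B\in\mathcal B}\sum_tB(t)w(t)\ge\frac{\sum_{t\in U}|w(t)|}{\sqrt{3+3|U|/d}}.$$

*Proof.* Let $g(t)$ be the first $\log_2d$ coordinates of $\alpha t$, for a uniform $\alpha\in Z$. Two distinct points then collide with probability $1/d$. Let $\xi(t)=\pm1$ encode the first coordinate of the value at $t$ of an independent uniform polynomial of degree at most 3. These signs are uniform and 4-wise independent. The family consists of all functions $B(t)=s_{g(t)}\xi(t)$, over all choices of $g$, $\xi$ and $s\in\{\pm1\}^d$.

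Maximizing over $s$ gives $\sum_\ell|X_\ell|$, where $X_\ell=\sum_{g(t)=\ell}\xi(t)w(t)$. For fixed $g$ we have $EX_\ell^4\le3(EX_\ell^2)^2$. Hölder's inequality then gives $E|X_\ell|\ge(EX_\ell^2/3)^{1/2}$. By Cauchy–Schwarz,
$$E_\xi\sum_\ell|X_\ell|\ge\sum_{t\in U}\frac{|w(t)|}{\sqrt{3n_t}},\qquad n_t=|\{t'\in U:g(t')=g(t)\}|.$$
Since $E\,n_t\le1+|U|/d$, Jensen's inequality concludes the proof. ∎

**The game:** Take the constants of Lemma 1 and set
$$\kappa_1=2^{-N_0}\kappa,\qquad q_0=2^{-N_0}\Big(\frac{\kappa_1}{6N_0}\Big)^2,\qquad c_1=\frac{\gamma\kappa_12^{-N_0}q_0}{24N_0}.$$
Given $K$ and $P$, choose the following parameters:

- $M$ is the smallest power of two that is at least $K/c_1$;
- $d$ is the largest power of two that is at most $\min\{K,\frac12\log_2P\}$;
- $r$ is the largest power of $1/2$ that is at most $\sqrt{d/(6K)}$;
- $\lambda=r\,2^{-N_0}q_0/(12N_0)$.

The game has the $N_0$ team players and one auditor, so $N=N_0+1$. For each nonzero $h\in Z$, it contains a copy of the gate game with rewards multiplied by $\lambda$.

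At $s_0$, each team player $j$ chooses $t^j\in Z$. Simultaneously, the auditor chooses a nonempty set $J$ of team players and a test $B\in\mathcal B$. With $t^J=\sum_{j\in J}t^j$, the auditor receives
$$\tfrac12\Big(B(t^J)-\frac1M\sum_{t\in Z}B(t)\Big),$$
which is paid by player $\min J$. Then a nonzero $h$ is drawn uniformly, and player $j$ is assigned the bit $\chi_h(t^j)=(-1)^{\langle h,t^j\rangle}$. If all the bits equal $\tau$, play enters copy $h$ at $s_\tau$. Otherwise it goes to $\bot$.

A team player has one deviation for each $t\in Z$: play $t$ at $s_0$, and play $\chi_h(t)$ throughout copy $h$. The auditor has one deviation for each action at $s_0$. With $C=4^{N_0}(2/c_1)^{10}$ and $P\ge CK^{10}$, every class has size at most
$$2^d\cdot2^{N_0}M^5\le\sqrt P\cdot\sqrt P=P.$$

**The lower bound:** Let $\mathcal E$ be a $K$-ensemble, and assume that every member satisfies $\Phi\ge\kappa$ in every copy. We give the auditor the best deviation, and each team player the average over $t$.

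For a member $\boldsymbol\pi$, let $k_J=\sum_t\Pr(t^J=t)^2$. Call the member *concentrated* if $k_J>q_0$ for some $J$. Let $\beta$ be the probability under $\mathcal E$ of drawing a concentrated member.

We first bound the gains inside the copies. Let $q_h$ be the law of the bits under $\boldsymbol\pi$, given $h$. By Parseval's identity, the mean of $\hat q_h(J)^2$ over all $h\in Z$ is $k_J$. The term $h=0$ equals 1, so the mean over nonzero $h$ is at most $k_J$.

For nonzero $h$ and uniform $t$, the bit $\chi_h(t)$ is uniform, so Lemma 4 applies. Before multiplication by $\gamma\lambda$, the total gain of the team players inside the copies is at least
$$\kappa_1-6N_0\min\Big\{1,\ \tfrac12\Big(\sum_Jk_J\Big)^{1/2}\Big\}.$$
This is at least $\kappa_1/2$ if the member is not concentrated, and at least $\kappa_1/2-6N_0$ otherwise. Its mean under $\mathcal E$ is thus at least $\kappa_1/2-6N_0\beta$.

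We next bound the gains at $s_0$. If $k_J>q_0$, the law of $t^J$ has an atom of mass greater than $q_0$. We claim that there is a set $J$ with two properties:

1. the event $k_J>q_0$ has probability at least $2^{-N_0}\beta$ under $\mathcal E$;
2. the law of $t^J$ takes at most $K$ values across the members.

For a joint ensemble, this follows from the pigeonhole principle. For an independent ensemble, the $t^j$ are independent under each member. Convolution with a probability distribution does not increase the $\ell_2$-norm, so $k_J\le k_{\{j\}}$ for $j\in J$. We may therefore take $J$ to be a singleton, and the claim follows in the same way.

Let $U$ contain a heaviest atom of each of these laws, so that $|U|\le K$. Under $\mathcal E$, we have $\Pr(t^J\in U)\ge2^{-N_0}q_0\beta$. Apply Lemma 5 with $w$ equal to the law of $t^J$ under $\mathcal E$ minus the uniform law. Since $3+3K/d\le6K/d$, the auditor has a deviation that receives at least
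$$\frac r2\Big(2^{-N_0}q_0\beta-\frac KM\Big).$$

As before, the payments under $\mathcal E$ sum to zero, and a team player who deviates to a uniform $t$ pays zero on average. Adding the two bounds gives
$$
\begin{aligned}
N\,\mathrm{Gap}_\Pi(\mathcal E)&\ge\frac r2\Big(2^{-N_0}q_0\beta-\frac KM\Big)+\gamma\lambda\Big(\frac{\kappa_1}2-6N_0\beta\Big)\\
&\ge r\Big(c_1-\frac K{2M}\Big)\ge\frac{c_1r}2.
\end{aligned}
$$
The second inequality holds because the choice of $\lambda$ makes the coefficient of $\beta$ nonnegative. Finally, $d\ge\frac14\min\{K,\log_2P\}$, so $r\ge\frac1{10}\min\{1,\sqrt{\log_2P/K}\}$. With $c=c_1/(20N)$, we obtain
$$\mathrm{Gap}_\Pi(\mathcal E)\ge c\min\Big\{1,\sqrt{\log_2P/K}\Big\}.\tag{6}$$

For the system of Lemma 2, the assumption $\Phi\ge\kappa$ always holds by Lemma 1. This proves Theorem 3(b).

For the system of Lemma 3, the game has size polynomial in the circuit, $K$ and $P$. If an ensemble violates (6), then some member has $\Phi<\kappa$ in some copy, and its assignment in that copy solves the circuit. There are at most $K^N(M-1)$ candidates, and each can be checked in polynomial time. This proves Theorem 4. ∎
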